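\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\cP}{\mathcal{P}}

\title{Zero-Sum Security Games with Adaptive Surveillance:\\
Matching the Optimal Defense with Extra Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu et al.\ showed that marginal coverage probabilities no longer describe a security game once the status of a single target leaks to the attacker. We study zero-sum security games in which the attacker may inspect \emph{any number} of targets, adaptively, before he strikes. He either pays for each inspection or has a budget on his expected inspection cost. We show that marginals are useful again in these models: a compact program over marginals bounds the utility of every defender strategy, and its value can be reached with extra resources. Suppose that all inspections cost the same. With $k$ resources and no scheduling constraints, an efficient grouped form of max-entropy sampling reaches the bound using $k+O(\log k)$ resources, whatever the payoffs, the number of targets and the attacker's budget. With $n$ targets and arbitrary scheduling constraints that are closed under subsets, $O(\log\log n)$ copies of the defender's resources reach the bound, using only the defender oracle of the game without leakage. In the model where the attacker pays, we prove that both amounts are necessary for reaching the bound in the worst case, up to constant factors.
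\end{abstract}

\section{Introduction}

In a security game, a defender commits to a randomized deployment of her resources, and an attacker who knows the distribution picks a target. The randomization protects her only as far as its outcome stays hidden. Xu, Jiang, Sinha, Rabinovich, Dughmi and Tambe \cite{Xu15} studied what happens when the attacker learns whether one target is protected in the realized deployment. They found that two strategies with the same marginals can then have very different utilities, and that the defender oracle is NP-hard even without scheduling constraints. They gave an exact algorithm for the case where only a constant number of targets can leak, an approximation with ratio about $1-1/e$ and an additive loss for uniform leakage, and two sampling heuristics. They asked for guarantees for the heuristics, and for algorithms in other security settings.

The reason given in \cite{Xu15} for allowing only one leak is that surveillance is costly. But an attacker who faces a cost decides for himself how much to observe. If he finds a guard at one gate, he can try another, and he can choose it in light of what he has seen. The defender must then control correlations of every order. Xu, Dughmi, Tambe and Noronha \cite{Xu18} considered several leaks and scheduling constraints. They argued that solving such a game directly does not scale, proposed entropy maximization in its place, and supported this choice by experiments. We know of no earlier efficient algorithm whose utility provably competes with the optimum when the number of adaptive inspections is unbounded.

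Several other lines of work are related. An et al.\ \cite{An12,An13} study attackers who observe past deployments in order to learn the \emph{mixed} strategy; our attacker already knows it and inspects the current deployment. Alon et al.\ \cite{Alon} study leaks of arbitrary bits in matrix games. Our attacker solves a version of Weitzman's Pandora's box problem \cite{Weitzman} in which inspection is optional \cite{Doval} and the boxes are correlated \cite{Chawla,GT}. Those papers take the distribution as given, whereas we must design it. Auster and Che \cite{AC} let an adversarial Nature choose the distribution in order to study robust search. Lidbetter \cite{Lidbetter} shows that a product-form distribution, of the kind we use within each group, is an optimal way to hide objects from a searcher who must find \emph{all} of them. Our attacker needs only one unprotected target, and the targets differ in value.

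This paper shows that adaptive surveillance can be handled through marginals. We consider zero-sum games in which an inspection reveals the exact status of one target, and in which the attacker either pays for inspections or has a budget on their expected cost. We add one constraint per target to the standard marginal program, and prove that the resulting value $U^*$ bounds the utility of every defender strategy (Theorem~\ref{thm:bound}). The program can be solved to any desired accuracy with the defender oracle of the game without leakage. Our main results round its solutions with no loss of utility.
\begin{itemize}
\item \emph{No scheduling constraints.} If the inspection costs lie within a factor $\Gamma$ of each other, then $k+O(\log (2k\Gamma))$ resources reach the value $U^*$ of the game with $k$ resources. For arbitrary costs, $k+O(\log(1/\epsilon))$ resources come within $\epsilon$ times the payoff range (Theorem~\ref{thm:main}).
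\item \emph{Arbitrary scheduling constraints.} If the costs are equal and the pure strategies are closed under subsets, then $O(\log\log n)$ copies of the defender's resources reach $U^*$ (Theorem~\ref{thm:teams}).
\item \emph{Tightness.} When the attacker pays for inspections, reaching $U^*$ can require $\Omega(\log k)$ extra resources in the first setting and $\Omega(\log\log n)$ copies in the second, even with equal costs (Theorems~\ref{thm:lbk} and~\ref{thm:lbn}).
\end{itemize}
We also draw two consequences. Against an attacker who may inspect at most $t$ targets, which is the adversarial model of \cite{Xu15} with $t$ sure leaks, our strategies with extra resources lose at most twice as much to leakage as the optimal strategy does (Proposition~\ref{prop:cap}). And without scheduling constraints or extra resources, the defender can come within $O((t+1)\log k/k)$ times the payoff range of the optimum against $t$ expected inspections (Corollary~\ref{cor:noextra}).

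\section{Model of Adaptive Surveillance}\label{sec:model}

We use the notation of \cite{Xu15}. The targets are $[n]=\{1,\dots,n\}$. If target $i$ is attacked, the defender's \emph{payoff} is $r_i$ when it is protected and $c_i<r_i$ when it is not. We call an unprotected target a \emph{hole}. A pure strategy $s$ is the set of protected targets, which we also view as a $0$-$1$ vector. The family $S$ of pure strategies is nonempty and closed under subsets, so a resource may leave part of its schedule unprotected; this is the assumption of \cite{Korzhyk} that subsets of schedules are schedules. Let $\cP$ be the convex hull of $S$. The game has \emph{no scheduling constraints} if $S$ consists of all sets of size at most $k$, where $k\ge1$. A defender with $q$ \emph{teams}, that is, $q$ copies of her resources, may protect the union of any $q$ members of $S$.

The defender commits to a mixed strategy and draws $s$ once. The attacker knows the mixed strategy and follows a \emph{policy}: he inspects distinct targets one at a time, learning $s_i$ when he inspects $i$, and finally attacks one target, inspected or not. Each choice may depend on all earlier observations and on private randomness. Target $i$ has an inspection cost $\gamma_i>0$, and $\mathrm{cost}$ denotes the sum of $\gamma_i$ over the inspected targets. Let $\Gamma=\max_i\gamma_i/\min_i\gamma_i$. We consider two models.
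\begin{enumerate}
\item \textbf{C}ostly \textbf{S}urveillance (CS). The defender's utility is the minimum of $\E[\mathrm{payoff}+\mathrm{cost}]$ over all policies. Here $\gamma_i$ may represent the attacker's expected loss from being noticed at target $i$.
\item \textbf{B}udgeted \textbf{S}urveillance (BS). Given $t\ge 0$, the defender's utility is the minimum of $\E[\mathrm{payoff}]$ over all policies with $\E[\mathrm{cost}]\le t$. When all $\gamma_i=1$, this is the worst case over all random or adaptive ways of observing $t$ targets on average.
\end{enumerate}

A small example shows the difficulty. Take the CS model with two targets, one resource, $\vec r=(1,100)$, $\vec c=(-1,-100)$ and $\vec\gamma=(\frac12,50)$. Without leakage, the optimal marginals are $(\frac12,\frac12)$ and the utility is $0$. If the two targets were protected independently, no inspection would be worth more than its cost. With one resource, however, these marginals force exactly one target to be protected. The attacker inspects the cheap target, deduces where the hole is, and holds the defender to $\frac12-\frac{101}{2}=-50$. So the fixed number of resources is itself a source of information, which lets cheap targets reveal the status of valuable ones. The next two sections determine how much utility the defender can hope for, and how she can cut this link.

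\section{Bounding the Optimal Defender Utility}\label{sec:bound}

Consider the following constraints on $(u,\lambda,\vec x)$:
\begin{align}
&u\le r_ix_i+c_i(1-x_i) &&\text{for } i\in[n], \label{eq:blind}\\
&(1-x_i)(u-c_i)\le\lambda\gamma_i &&\text{for } i\in[n], \label{eq:look}\\
&\vec x\in\cP,\quad\lambda\ge0. \label{eq:poly}
\end{align}
We call such a triple \emph{feasible}. The \emph{marginal program} of the CS model fixes $\lambda=1$ and maximizes $u$. The marginal program of the BS model maximizes $u-\lambda t$. In either model, $U^*$ denotes the optimal value.

Constraint \eqref{eq:blind} is the usual one. Constraint \eqref{eq:look} says that the attacker cannot push the defender below $u$ by inspecting $i$ and attacking it if it is a hole; it is a bound on Weitzman's reservation value \cite{Weitzman} of target $i$. These are exactly the constraints that a defender would need if she could redraw her deployment, with marginals $\vec x$, after each inspection that is not followed at once by an attack on the inspected target.

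\begin{definition}
A distribution over subsets of $[n]$ \emph{secures} $(u,\lambda)$ if $\E[\mathrm{payoff}+\lambda\cdot\mathrm{cost}]\ge u$ for every policy.
\end{definition}

A strategy that secures $(u,1)$ has utility at least $u$ in the CS model, and one that secures $(u,\lambda)$ has utility at least $u-\lambda t$ in the BS model. So to reach the objective value of a feasible triple, it is enough to secure $(u,\lambda)$.

\begin{theorem}\label{thm:bound}
In both models, every mixed strategy over $S$ has utility at most $U^*$.
\end{theorem}

\begin{proof}
We first show that if a mixed strategy over $S$ secures $(u,\lambda)$ with $\lambda\ge0$, then $(u,\lambda,\vec x)$ is feasible for some $\vec x$. Suppose that it is not. Let $A$ be a set with $\Pr[A\subseteq s]>0$. We claim that an attacker who has inspected exactly $A$, and found all of it protected, can make the conditional expectation of the payoff plus $\lambda$ times his further cost less than $u$.

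We use downward induction on $|A|$. The vector $\vec y=\E[s\mid A\subseteq s]$ lies in $\cP$, so $(u,\lambda,\vec y)$ violates \eqref{eq:blind} or \eqref{eq:look} at some $i$. In the first case he attacks $i$. In the second case $y_i<1$, so $i\notin A$. He inspects $i$, attacks it if it is a hole, and otherwise continues from $A\cup\{i\}$. This gives at most $\lambda\gamma_i+(1-y_i)c_i+y_iu<u$. The claim follows, and $A=\emptyset$ gives a contradiction.

This proves the theorem for the CS model. In the BS model, the utility $V$ of a fixed strategy is the value of a feasible linear program over mixtures of the finitely many deterministic policies. Let $\lambda\ge0$ be an optimal dual variable for its budget constraint. By strong duality the strategy secures $(V+\lambda t,\lambda)$, and hence $V\le U^*$.
\end{proof}

\begin{proposition}\label{prop:compute}
Suppose that linear functions can be maximized over $S$ in polynomial time, and let $\eta\in(0,1)$. We can compute a solution of the marginal program with value at least $U^*-\eta(\max_ir_i-\min_ic_i)$, together with a mixed strategy over $S$ that has its marginals. The time is polynomial in the input size and $\log(1/\eta)$ in the CS model, and in the input size and $1/\eta$ in the BS model.
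\end{proposition}

\begin{proof}
The optimal $u$ lies in $[\min_ic_i,\min_ir_i]$. For fixed $u$, the least feasible $\lambda$, denoted $\lambda(u)\in[0,\infty]$, is the value of a linear program over $\cP$. The ellipsoid method solves it and writes its solution as a convex combination of members of $S$ \cite{GLS}. Lowering $u$ preserves feasibility, so $\lambda(u)$ is nondecreasing. In the CS model we binary search for the largest $u$ with $\lambda(u)\le1$. In the BS model we try all $u$ on a grid that starts at $\min_i c_i$ and has step $\eta(\max_ir_i-\min_ic_i)$.
\end{proof}

\subsection{Leakage from at Most $t$ Targets}

The program also says something about a hard limit on inspections. Let $V_m$ be the best expected payoff that a mixed strategy over $S$ can guarantee against policies that never inspect more than $m$ targets. Then $V_0$ is the utility without leakage, and $V_1$ is the optimum of the ADIL model of \cite{Xu15} with $p_0=0$. The unavoidable loss from $t$ leaks is $V_0-V_t$.

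\begin{proposition}\label{prop:cap}
Let $U^*$ be the value of the BS program with all $\gamma_i=1$ and an integer budget $t\ge1$. Then $V_0-U^*\le 2(V_0-V_t)$.
\end{proposition}

\begin{proof}
Take a strategy that attains $V_{m+1}$, and let $\vec x$ be its marginals. Attacking without inspection shows that \eqref{eq:blind} holds for $u=V_{m+1}$. The attacker may also inspect $i$, attack it if it is a hole, and otherwise use $m$ inspections optimally against the conditional distribution. So $V_{m+1}\le(1-x_i)c_i+x_iV_m$, which gives
\[
(1-x_i)(V_{m+1}-c_i)\le x_i(V_m-V_{m+1})\le V_m-V_{m+1}.
\]
Thus $(V_{m+1},V_m-V_{m+1},\vec x)$ is feasible, and $V_{m+1}-t(V_m-V_{m+1})\le U^*$. Equivalently, $V_{m+1}-U^*\le\frac{t}{t+1}(V_m-U^*)$. Since $V_0\ge U^*$ and $(\frac t{t+1})^t\le\frac12$, we get $V_t-U^*\le\frac12(V_0-U^*)$, which rearranges to the claim.
\end{proof}

A policy with at most $t$ inspections meets the budget $t$. So a strategy that reaches $U^*$ in the BS model loses at most $2(V_0-V_t)$ against such policies, relative to $V_0$.

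\section{Sampling Algorithms}\label{sec:sampling}

Fix a feasible triple $(u,\lambda,\vec x)$. Write $h_i=1-x_i$ and $g_i=u-c_i$, and let $N=\{i:g_i>0\}$. Constraints \eqref{eq:blind} and \eqref{eq:look} become
\begin{equation}\label{eq:gh}
g_i\le(r_i-c_i)x_i\qquad\text{and}\qquad g_ih_i\le\lambda\gamma_i .
\end{equation}
In particular, $x_i>0$ on $N$. Both of our algorithms split $N$ into groups and protect the groups independently. We analyze one group through the following one-player game.

\begin{definition}
Let $C\subseteq N$ have \emph{prizes} $\pi_i>0$, and let $s$ be a random subset of $C$. In the \emph{betting game}, a player adaptively inspects targets of $C$, paying the fee $\pi_ih_i$ for target $i$. He then either passes or bets on one target $j\in C$, inspected or not, and receives $\pi_j(1-s_j/x_j)$. We call $s$ \emph{safe} if no way of playing has positive expected profit.
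\end{definition}

Multiplying all prizes by the same positive number does not affect safety.

\begin{lemma}\label{lem:compose}
Partition $N$ into $C_0,C_1,\dots,C_L$. Give each $i\in N\setminus C_0$ a prize with $g_i\le\pi_i$ and $\pi_ih_i\le\lambda\gamma_i$. If $s^1,\dots,s^L$ are independent safe subsets of $C_1,\dots,C_L$, then $s=C_0\cup s^1\cup\dots\cup s^L$ secures $(u,\lambda)$.
\end{lemma}

\begin{proof}
Fix a policy. Let $j$ be the attacked target, and let $y$ be the conditional probability that $j\in s$, given the attacker's history at the time of the attack. The conditional expectation of $u-\mathrm{payoff}$ is $g_j-(r_j-c_j)y$. This is at most $0$ if $j\notin N$ or $j\in C_0$. Otherwise, by \eqref{eq:gh}, it is at most $g_j(1-y/x_j)\le\pi_j(1-y/x_j)^+$. Hence
\[
u-\E[\mathrm{payoff}+\lambda\cdot\mathrm{cost}]\le\sum_{l=1}^L\E\Big[\mathbf 1\{j\in C_l\}\,\pi_j(1-y/x_j)^+-\sum_{i\in C_l\text{ inspected}}\pi_ih_i\Big].
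\]
The $l$-th term is the expected profit of the following play of the betting game on $C_l$: sample the other groups privately, follow the policy, and bet on $j$ exactly when $j\in C_l$ and $y<x_j$. So every term is at most $0$.
\end{proof}

\subsection{Grouped Max-Entropy Sampling}

\begin{theorem}\label{thm:main}
Suppose that there are $k$ resources and no scheduling constraints, and let $(u,\lambda,\vec x)$ be feasible. Each of the following strategies exists and can be sampled in expected polynomial time.
\begin{enumerate}
\item[(a)] A strategy that secures $(u,\lambda)$ and never uses more than $k+1+14\lceil\log_2(2k\Gamma)\rceil$ resources.
\item[(b)] If all payoffs lie in an interval of length $1$ and $\epsilon\in(0,1)$, a strategy that secures $(u-\epsilon,\lambda)$ and never uses more than $k+14\lceil\log_2(1/\epsilon)\rceil$ resources.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:bound}, the strategy in (a) for an optimal triple is at least as good as every strategy with $k$ resources. The algorithm has two steps.
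\begin{enumerate}
\item Group the targets so that the prizes within a group differ by a factor of at most $2$.
\item For each group $C$, independently, set $K=\lceil\sum_{i\in C}x_i\rceil+13$. If $K\ge|C|$, protect all of $C$. Otherwise protect a $K$-subset $s$ of $C$, drawn with probability proportional to $\prod_{i\in s}x_i/h_i$.
\end{enumerate}
The distribution in Step 2 is H\'ajek's rejective sampling \cite{Hajek}, which has maximum entropy given its own marginals. Algorithm 2 of \cite{Xu15} samples it by dynamic programming. The weights are explicit, so no convex program has to be solved. The proof of Theorem~\ref{thm:main} rests on the following lemma.

\begin{lemma}\label{lem:key}
If $0<x_i<1$ and $1\le\pi_i\le2$ for all $i\in C$, then the set drawn in Step 2 is safe.
\end{lemma}

The spare resources put the odds against the player at first. Each guard that he finds moves the odds in his favor, and after a long enough run of guards he does have an advantage. We use a potential function to show that he cannot profit from trying to reach such a state. We need one classical fact, due to Darroch \cite{Darroch}: a sum $Z$ of independent Bernoulli variables is unimodal, and each of its modes is $\lfloor\E Z\rfloor$ or $\lceil\E Z\rceil$. In particular,
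\begin{equation}\label{eq:darroch}
\Pr[Z=m-1]\le\Pr[Z=m]\qquad\text{for every integer } m\le\E Z .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
If all of $C$ is protected, no bet pays a positive amount. So assume that $K<|C|$.

\emph{The potential.} At any point of the game, let $R$ be the set of uninspected targets. Let $m$ be the number of holes in $R$, which the player knows. Let $w$ be the largest prize of a hole found so far, or $0$ if there is none. For $z>0$ define
\[
p_i(z)=\frac{h_i}{h_i+zx_i},\qquad G(z)=\sum_{i\in R}p_i(z)-m-5-8z .
\]
The holes in $R$ form an $m$-subset whose conditional probability is proportional to the product of $h_i/x_i$ over its members. So, for every $z$, they are distributed as independent events of probabilities $p_i(z)$, conditioned on exactly $m$ of them occurring. The function $G$ is convex and strictly decreasing. Let $\theta$ be the largest $z\in[\frac12,1]$ with $G(z)\ge0$, or $\theta=\frac12$ if there is no such $z$. Define
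\[
\Phi=\max\{w,\;4(1-\theta)\}.
\]
We prove by induction on $|R|$ that the expected proceeds of the bet, minus all future fees, are at most $\Phi$. This suffices: at the start $w=0$ and $G(1)=K-\sum_{i\in C}x_i-13\ge0$, so $\Phi=0$.

If $\theta=\frac12$, then $\Phi\ge2$ and no bet pays more than that. This covers the base case $R=\emptyset$. From now on $\theta>\frac12$, so $G(\theta)\ge0$ and $\sum_{i\in R}p_i(\theta)\ge m+9$.

\emph{The conditional probabilities.} Put
\[
D=\sum_{i\in R}p_i(\theta)(1-p_i(\theta))>0,\qquad\delta=\frac8{D+8},\qquad\sigma=\frac1{1-\delta}=1+\frac8D .
\]
Writing $p=p_i(\theta)$, we have
\[
p_i(\theta)-p_i(\sigma\theta)=\frac{(\sigma-1)p(1-p)}{p+\sigma(1-p)}\le\frac8D\,p(1-p).
\]
Summing over $R$ gives $\sum_{i\in R}p_i(\sigma\theta)\ge m+1$. Fix $j\in R$, and let $y_j$ be the conditional probability that $j$ is protected. Let $Z$ be a sum of independent Bernoulli variables with means $p_i(\sigma\theta)$ for $i\in R\setminus\{j\}$. Then $\E Z\ge m$, and \eqref{eq:darroch} gives
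\[
\frac{1-y_j}{y_j}=\frac{p_j(\sigma\theta)\,\Pr[Z=m-1]}{(1-p_j(\sigma\theta))\,\Pr[Z=m]}\le\frac{h_j}{\sigma\theta x_j}.
\]
That is,
\begin{equation}\label{eq:odds}
\theta x_j(1-y_j)\le(1-\delta)h_jy_j .
\end{equation}

\emph{Stopping.} Passing or betting on an inspected target pays at most $w$. For $j\in R$, inequality \eqref{eq:odds} gives $\theta x_j\le y_j(h_j+\theta x_j)\le y_j$. So a bet on $j$ pays $\pi_j(1-y_j/x_j)\le2(1-\theta)\le\Phi$ in expectation.

\emph{Inspecting $j\in R$.} If $j$ is a hole, then $G$ is replaced by $G-p_j+1>G$. So $\theta$ does not decrease, and the new potential is at most $\max\{\Phi,\pi_j\}$.

If $j$ is protected, then $G$ is replaced by $G-p_j$, and $\theta$ by some $\theta'\in[\frac12,\theta]$. Suppose that $\theta'<\theta$. Then $\theta'<1$, so $G(\theta')-p_j(\theta')\le0$ by the definition of $\theta'$ and continuity. The derivative of $G$ at $\theta$ is $-D/\theta-8\le-(D+8)$. Convexity and $G(\theta)\ge0$ now give
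\[
(\theta-\theta')(D+8)\le G(\theta')\le p_j(\theta')\le2h_j .
\]
So $4(\theta-\theta')\le\delta h_j$ in all cases, and the new potential is at most $\Phi+\delta h_j$.

By the induction hypothesis, the value of inspecting $j$ is at most $\Phi+X$, where
\[
X=(1-y_j)(\pi_j-\Phi)^++\delta h_jy_j-\pi_jh_j .
\]
If $\pi_j\le\Phi$, then $X\le0$ because $\delta y_j\le1\le\pi_j$. Otherwise
\[
X=(1-y_j)(\pi_jx_j-\Phi)-(\pi_j-\delta)h_jy_j .
\]
Since $\Phi\ge4(1-\theta)\ge\pi_jx_j(1-\theta)$, we have $\pi_jx_j-\Phi\le\pi_j\theta x_j$. By \eqref{eq:odds},
\[
X\le\big(\pi_j(1-\delta)-(\pi_j-\delta)\big)h_jy_j=\delta(1-\pi_j)h_jy_j\le0 .
\]
This completes the induction.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

Step 2 uses at most $\sum_{i\in C}x_i+14$ resources on a group $C$. By Lemmas~\ref{lem:compose} and~\ref{lem:key}, it remains to choose $C_0$ and the prizes, and to count the groups.

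For (a), let $C_0=\{i\in N:h_i\le\frac1{2k}\}$. Its members have $x_i\ge\frac12$, so $|C_0|\le2k$ and therefore $|C_0|\le\sum_{i\in C_0}x_i+1$. Every other $i\in N$ has $0<x_i<1$, and we set $\pi_i=\lambda\gamma_i/h_i$. By \eqref{eq:gh}, $\pi_i\ge g_i>0$. The prizes lie in $[\lambda\min_i\gamma_i,\;2k\lambda\max_i\gamma_i)$, so $\lceil\log_2(2k\Gamma)\rceil$ groups suffice.

For (b), apply Lemma~\ref{lem:compose} to the feasible triple $(u-\epsilon,\lambda,\vec x)$. Its set $N$ consists of the targets with $u-c_i>\epsilon$. Let $C_0$ contain those with $x_i=1$, and give the others the prize $\pi_i=u-c_i$. Then $\pi_ih_i\le\lambda\gamma_i$ by \eqref{eq:look}, and $\epsilon<\pi_i\le r_i-c_i\le1$. So $\lceil\log_2(1/\epsilon)\rceil$ groups suffice. \qed

\medskip
A defender who has no extra resources can free some by scaling down her marginals.

\begin{corollary}\label{cor:noextra}
Consider the BS model with no scheduling constraints, all $\gamma_i=1$, and payoffs in an interval of length $1$. Suppose that $\Delta=1+14\lceil\log_2(2k)\rceil<k$. From any feasible triple we can efficiently obtain a strategy with at most $k$ resources and utility at least $u-\lambda t-(t+1)\Delta/k$.
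\end{corollary}

\begin{proof}
Let $\eta=\Delta/k$. We claim that $(u-\eta,\lambda+\eta,(1-\eta)\vec x)$ is feasible for $k-\Delta$ resources. The right side of \eqref{eq:blind} falls by at most $\eta$. Constraint \eqref{eq:look} is trivial if $g_i\le\eta$, and otherwise $(h_i+\eta x_i)(g_i-\eta)\le h_ig_i+\eta\le\lambda+\eta$. Now apply Theorem~\ref{thm:main}(a).
\end{proof}

\emph{Remark.} The algorithm extends to heterogeneous resources, where there are $k_a\ge1$ resources of type $a$ and each can protect one target from a set $T_a$. A vector $\vec x\in\cP$ gives a fractional assignment of jobs of sizes $x_i\le1$ to eligible types, with load at most $k_a$ on type $a$. The rounding theorem of Lenstra, Shmoys and Tardos \cite{LST} turns it into an integral assignment with loads at most $k_a+1$. Forming the groups separately within each type then secures $(u,\lambda)$ with $k_a+O(\log(2k_a\Gamma))$ resources of type $a$.

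\subsection{Sampling under Scheduling Constraints}

Now let $S$ be any family that is closed under subsets. We are given a mixed strategy $\nu$ over $S$ with marginals $\vec x$, as in Proposition~\ref{prop:compute}, and we assume nothing about its correlations.

\begin{theorem}\label{thm:teams}
Suppose that all inspection costs are equal, and let $(u,\lambda,\vec x)$ be feasible. Then $(u,\lambda)$ can be secured with $8+6\lceil\log_2\log_{3/2}(2n)\rceil$ teams. The strategy can be sampled in polynomial time from independent samples of $\nu$.
\end{theorem}

The proof uses two lemmas, one for targets with large coverage and one for targets with small coverage. In both, the prizes are $\pi_i=1/h_i$, so every fee is $1$.

\begin{lemma}\label{lem:heavy}
Let $0<a\le\frac23$, and suppose that $a^2<h_i\le a$ for all $i\in C$. Then the union of six independent samples of $\nu$, restricted to $C$, is safe.
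\end{lemma}

\begin{proof}
Target $i$ is a hole with probability $h_i^6\le p:=a^6$. Fix a deterministic way of playing. If it makes no inspection, its expected profit is at most $0$, since $h_i^6\le h_i$. Otherwise, suppose that it makes $m\ge1$ inspections when every answer is ``protected''. A bet pays a positive amount only on a hole, and then at most $a^{-2}$. For this to happen, there must be a hole among these $m$ targets or at the target of the bet that follows them. So the expected proceeds are at most
\[
a^{-2}\min\{1,(m+1)p\}\le2a^4\min\{m,1/p\}.
\]
By the union bound, the expected number of inspections is at least
\[
\sum_{i=0}^{m-1}(1-ip)^+\ge\int_0^m(1-zp)^+\,dz\ge\tfrac12\min\{m,1/p\}.
\]
The lemma follows because $2a^4\le\frac{32}{81}<\frac12$.
\end{proof}

\begin{lemma}\label{lem:light}
Suppose that $0<x_i<\frac13$ for all $i\in C$. Take seven independent samples of $\nu$, and delete each member of each sample independently with probability $\frac12$. The union of what remains, restricted to $C$, is safe.
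\end{lemma}

\begin{proof}
Target $i$ is a hole with probability $\rho_i=(1-x_i/2)^7\le1/(1+3x_i)\le h_i$. So a bet without inspection has expected proceeds at most $0$.

Let $T$ be one of the thinned samples. For $j\ne i$ we have $\Pr[j\in T\mid i\notin T]\ge\Pr[j\in T,\,i\notin T]\ge x_j/4$. Condition on the index of the first thinned sample that contains $i$, or on there being none. The samples remain independent, and at least six of them contain $j$ with probability at least $x_j/4$ each. So, given either status of $i$, target $j$ is a hole with probability at most
\[
(1-x_j/4)^6\le\frac1{1+3x_j/2}\le1-x_j,
\]
where the last step uses $x_j\le\frac13$.

Now suppose that the player first inspects $i$. An immediate bet on another target has expected proceeds at most $0$. Every prize is at most $\frac32$, so a continuation with a further inspection is worth at most $\frac12$. His total expected profit is therefore at most $1/h_i-1\le\frac32x_i$ if $i$ is a hole, and at most $-\frac12$ if it is protected. Since $1-\rho_i\ge3x_i\rho_i$, the average is at most $0$.
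\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:teams}]
Let $L=\lceil\log_2\log_{3/2}(2n)\rceil$ and $a_l=(2/3)^{2^l}$, so that $a_L\le\frac1{2n}$. Let $C_0=\{i\in N:h_i\le a_L\}$. A sample of $\nu$ contains $C_0$ with probability at least $\frac12$. Hence $C_0\in S$, and one team can always protect it. Give the other targets of $N$ the prizes $\lambda\gamma_i/h_i\ge g_i$, which are proportional to $1/h_i$. For each $l=1,\dots,L$, protect the group $\{i\in N:a_l<h_i\le a_{l-1}\}$ with six teams, as in Lemma~\ref{lem:heavy}. Protect the group $\{i\in N:h_i>\frac23\}$ with seven teams, as in Lemma~\ref{lem:light}. Lemma~\ref{lem:compose} completes the proof.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We now show that neither algorithm uses more than a constant times the extra resources that are needed to reach $U^*$ in the worst case. Throughout this section we work in the CS model with all $\gamma_i=1$. The bounds hold for all strategies, efficient or not.

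\subsection{No Scheduling Constraints}

\begin{theorem}\label{thm:lbk}
For every positive multiple $L$ of $6$, there is a CS game with unit inspection costs, no scheduling constraints, $k<4^{L+1}$ resources and payoffs in $[-6\cdot4^L,2]$, such that $U^*\ge0$ and every strategy with utility at least $-2$ needs $k+L/6$ resources.
\end{theorem}

So the terms $\log k$ and, after rescaling payoffs and costs, $\log(1/\epsilon)$ in Theorem~\ref{thm:main} are both of the right order.

\begin{proof}
For $l=1,\dots,L$, level $l$ has $4^l$ targets with $r_i=2$ and $c_i=-6\cdot4^l$. Let $k=n-L/6$. Setting $h_i=1/(6\cdot4^l)$ on level $l$ makes $(0,1,\vec x)$ feasible, so $U^*\ge0$.

Take any strategy with utility at least $-2$. Let $P_l$ be the probability that levels $1,\dots,l-1$ are fully protected, so $P_1=1$. We show by induction that $P_{l+1}\ge P_l/2$. Then all $n=k+L/6$ targets are protected with positive probability, which proves the theorem.

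Let the attacker inspect levels $1,\dots,l$ in order, one whole level at a time. He stops after the first level that contains a hole, and attacks that hole. If there is none, he attacks any target. Attacks on holes in levels below $l$ give negative payoffs, so
\[
-2\le\sum_{i=1}^l4^iP_i+2-6\cdot4^l(P_l-P_{l+1}).
\]
By the induction hypothesis, the terms $4^iP_i$ at least double at each step. So their sum is at most $2\cdot4^lP_l$, and $4\le4^lP_l$. Hence $6(P_l-P_{l+1})\le3P_l$, as required.
\end{proof}

\subsection{Arbitrary Scheduling Constraints}

\begin{theorem}\label{thm:lbn}
For every integer $q\ge1$, there is a CS game with unit inspection costs and $\log\log n=O(q)$, such that $U^*\ge0$ and every strategy with $q$ teams has negative utility.
\end{theorem}

In the game below, the attacker uses targets of low value to identify the teams a few at a time. He then attacks a valuable target that all the identified teams miss. This is in the spirit of dynamic traitor tracing \cite{FT}. Each identification step estimates low-degree Fourier coefficients from random samples, as in \cite{LMN}.

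\subsection*{Proof of Theorem~\ref{thm:lbn}}

Let $M=12q\cdot32^q$, and let $F$ be the field with $2^M$ elements. For each \emph{level} $l\in\{12q,\dots,M\}$, fix a set $B_l\subseteq F$ of size $2^{M-l}$. The targets are the pairs $(l,\varphi)$, where $\varphi$ is a monic polynomial of degree $2q$ over $F$. Thus $n\le M2^{2qM}$ and $\log\log n=O(q)$. A target of level $l$ has $r=2$ and $c=-2^l/(2q)$. For $\omega\in F$, schedule $\omega$ protects the targets $(l,\varphi)$ with $\varphi(\omega)\notin B_l$. The family $S$ consists of all subsets of schedules.

A polynomial of degree $2q$ takes each value at most $2q$ times. So a uniformly random schedule misses a given target of level $l$ with probability at most $2q\cdot2^{-l}\le\frac12$. Its marginals make $(0,1,\vec x)$ feasible, and $U^*\ge0$.

For each deployment $s$ of $q$ teams, fix a set $W\subseteq F$ of at most $q$ schedules whose union contains $s$. Every target $(l,\varphi)$ with $\varphi(W)\subseteq B_l$ is a hole. There may be other holes, which the defender can place so as to mislead the attacker. For $J\subseteq F$ with $|J|\le q$, define the \emph{pool}
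\[
Q(J,l)=\{(l,\varphi):\varphi(J)\subseteq B_l\}.
\]
We call a pool \emph{exposed} if at least half of its targets are holes.

\begin{lemma}\label{lem:trace}
There is a randomized procedure that, given $J$, $l$ and $1\le d\le q-|J|$, makes at most $2^{5dl}$ inspections and outputs a $d$-subset of $F\setminus J$, with the following property. For every deployment $s$, if $J\subseteq W$ and $Q(J,l)$ is not exposed, then there is a nonempty $R\subseteq W\setminus J$ that the procedure outputs with probability at least $2^{-4dl}$ when it is run with $d=|R|$.
\end{lemma}

\begin{proof}
Let $h=2^{-l}$, and let $(l,\varphi)$ be uniform in $Q(J,l)$. By interpolation, the values of $\varphi$ at any $2q-|J|$ points outside $J$ are independent and uniform. Let $f(\varphi)$ indicate that $(l,\varphi)$ is a hole. For $R\subseteq F\setminus J$ put
\[
\psi_R(\varphi)=\prod_{\omega\in R}\Big(\frac{\mathbf 1\{\varphi(\omega)\in B_l\}}h-1\Big),\qquad a_R=\E[f\psi_R].
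\]
The procedure draws $h^{-5d}$ independent uniform targets from the pool and inspects those whose status is not yet known. It computes the empirical mean $\hat a_R$ of $f\psi_R$ for every $d$-subset $R$ of $F\setminus J$. It outputs a uniformly random $R$ with $\hat a_R\ge2h^d$, or an arbitrary $d$-subset if there is none.

Suppose that $J\subseteq W$ and that the pool is not exposed. We have
\[
\sum_{R\subseteq W\setminus J}\psi_R=h^{-|W\setminus J|}\,\mathbf 1\{\varphi(W)\subseteq B_l\}.
\]
The event on the right has probability $h^{|W\setminus J|}$ and implies $f=1$. Hence $\sum_{R\subseteq W\setminus J}a_R=1$, while $a_\emptyset<\frac12$. On the other hand,
\[
\sum_{\emptyset\ne R\subseteq W\setminus J}3h^{|R|}\le3\big((1+h)^q-1\big)\le6qh<\tfrac12 .
\]
So some nonempty $R^*\subseteq W\setminus J$ has $a_{R^*}\ge3h^d$, where $d=|R^*|$.

Since $2d\le2q-|J|$, the functions $\psi_R$ with $|R|=d$ are pairwise orthogonal, and $\E[\psi_R^2]=(1/h-1)^d\le h^{-d}$. Bessel's inequality gives $\sum_{|R|=d}a_R^2\le h^{-d}$. So at most $h^{-3d}$ of these sets have $a_R\ge h^d$.

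Next, $|\psi_R|\le h^{-d}$, so Hoeffding's inequality gives $\Pr[\,|\hat a_R-a_R|\ge h^d\,]\le2\exp(-h^{-d}/2)$. We have $h^{-d}\ge d\,2^{12q}\ge6dM$, and there are at most $2^{dM}$ sets $R$. So with probability at least $1-2\cdot2^{dM}e^{-3dM}\ge\frac12$, every estimate has error less than $h^d$. In that case the procedure chooses among at most $h^{-3d}$ sets, one of which is $R^*$. It therefore outputs $R^*$ with probability at least $h^{3d}/2\ge h^{4d}$.
\end{proof}

With each deployment $s$ we associate a sequence of pools. Start with $J_1=\emptyset$ and $l_1=12q$. As long as $Q(J_i,l_i)$ is not exposed, fix a set $R_i$ as in Lemma~\ref{lem:trace} and put
\[
d_i=|R_i|,\qquad J_{i+1}=J_i\cup R_i,\qquad l_{i+1}=32\,d_il_i .
\]
The sets $R_i$ are disjoint nonempty subsets of $W$, so $\sum_id_i\le q$. Since $32d\le32^d$, every $l_i$ is at most $M$. After some number $z\ge0$ of steps, the sequence ends in an exposed pool. Call $(d_1,\dots,d_z)$ the \emph{type} of $s$. There are $2^q$ sequences of positive integers with sum at most $q$, counting the empty one. So under any mixed strategy, some type has probability at least $2^{-q}$.

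The attacker fixes this type, which determines $l_1,\dots,l_{z+1}$. Write $l=l_{z+1}$. For $i=1,\dots,z$ he runs the procedure with $l_i$, $d_i$ and the union of his earlier outputs. He then attacks a uniformly random target in the pool given by level $l$ and the union of all his outputs.

The levels at least double at each step, so $\sum_id_il_i=\frac1{32}\sum_il_{i+1}\le l/16$. For each deployment of the chosen type, he therefore outputs $R_1,\dots,R_z$ with probability at least $2^{-l/4}$, and then hits a hole with probability at least $\frac12$. Whatever the deployment, he makes at most $\sum_i2^{5d_il_i}\le2\cdot2^{5l/32}\le2^{l/4}$ inspections, since the exponents are increasing integers and $l\ge12$. The defender's utility is thus at most
\[
2^{l/4}+2-2^{-q}\cdot2^{-l/4}\cdot\frac12\cdot\frac{2^l}{2q}\;\le\;2^{l/4}+2-2^{l/2}\;<\;0,
\]
where we used $4q\,2^q\le2^{3q}\le2^{l/4}$. \qed

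\section{Conclusions and Discussions}

We studied zero-sum security games in which the attacker decides how much of the deployment to observe, subject to a cost or an expected budget. A program over marginals bounds the defender's utility. With equal inspection costs, a single static deployment reaches this bound with $O(\log k)$ extra resources when there are no scheduling constraints, and with $O(\log\log n)$ teams under any constraints that are closed under subsets. The first result also gives a guarantee for max-entropy sampling, provided that it is applied separately to suitable groups of targets, each with a few spare resources.

Our lower bounds concern the value $U^*$ in the CS model. The true optimum can be smaller than $U^*$, so they leave open whether an efficient algorithm can match the true optimum with $O(1)$ extra resources. We also leave open the complexity of computing that optimum exactly, and whether the factor $2$ for a hard limit on inspections can be removed. Noisy inspections and general-sum payoffs are not covered by our proofs, and are natural next steps.

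\end{document}
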